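\documentclass{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Non-existence of Proper Second-Order Scoring Rules:\\ Short Proofs and Necessary Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order learner expresses epistemic uncertainty by predicting a distribution over distributions. Bengs, H\"ullermeier and Waegeman (2023) argued that no loss function rewards such a learner for being honest, and supported this with two theorems that exclude proper second-order scoring rules, one for classification and one for regression. In this paper, we show that these theorems cannot be proved exactly as printed, and we give short proofs of the parts that are true. Of the two cases of the classification theorem, the first holds precisely for three or more classes, and the second precisely for two. The regression theorem holds for regular scoring rules and fails if regularity is dropped. Our proofs apply the definition of propriety to explicit distributions, and need neither a characterisation theorem nor the original continuity assumptions. The intended conclusion, that no second-order scoring rule is strictly proper, holds without any condition on the loss.
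\end{abstract}

\section{Introduction}

A probabilistic prediction describes the randomness of an outcome, but not the learner's doubt about the predicted probabilities. Evidential deep learning represents this doubt by a second-order distribution $Q$, and trains the predictor with a loss $L_2(Q,y)$ that compares $Q$ with a single outcome $y$ \citep{sensoy,amini}. Shortcomings of particular families of such losses have been established by \citet{bengs22}, \citet{juergens} and \citet{shen}.

Could some other loss make it optimal for the learner to report its actual belief? \citet{bengs23}, henceforth BHW, formalised this question through second-order scoring rules. Their main result consists of two theorems, each listing two conditions on $L_2$ that are claimed to rule out propriety.\footnote{These are Theorems 5.1 and 5.2 of BHW. All statements and numbers from that paper refer to its arXiv version of January 2023.} From these, they conclude tentatively that no strictly proper second-order scoring rule exists. We know of no other proof of the two theorems, and of no earlier correction.

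Our aim is a simpler proof. A proof at the full printed strength is impossible, because the Brier score of the mean of $Q$ contradicts the classification theorem for every number $K\geq 2$ of classes. We therefore settle each case separately:
\begin{center}
\begin{tabular}{lll}
\toprule
Condition in BHW & Rules out propriety & Does not rule it out\\
\midrule
Classification (i) & for $K\geq 3$ & for $K=2$\\
Classification (ii) & for $K=2$ & for $K\geq 3$\\
Regression (i) or (ii) & for regular rules & without regularity\\
\bottomrule
\end{tabular}
\end{center}
The middle column is proved in Theorems~\ref{thm:class} and~\ref{thm:reg}, and the last in Propositions~\ref{prop:class} and~\ref{prop:reg}. The original arguments invoke a characterisation of propriety by order sensitivity and a continuity assumption on the loss. We use neither. The two substantial cases reduce to a telescoping sum and to a comparison of two-point distributions, respectively.

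The message of BHW survives these corrections. No second-order scoring rule is strictly proper (Theorem~\ref{thm:strict}), and a regular, proper rule with a continuous loss ignores everything about $Q$ except its mean distribution (Theorem~\ref{thm:char}). The idea behind the first of these facts is not ours. \citet[Lemma~1 and Section~4]{frongillo} observed that scoring against one sample reveals no more than the predictive distribution, and the pair of beliefs we use appears in \citet{johnson} and \citet{ahdritz}. Further sources of ideas are credited next to the proofs. No proof depends on a cited result.

\section{Setting and Notation}

The outcome space is $\cY=\{y_1,\ldots,y_K\}$ with $K\geq2$ in classification, and $\cY=\R$ in regression. Instances play no role, since all statements concern one prediction. We write $\PP_1(\cY)$ for the set of probability distributions on $\cY$, equipped with the $\sigma$-algebra generated by the maps $p\mapsto p(A)$, and $\PP_2(\cY)$ for the set of probability distributions on $\PP_1(\cY)$. Dirac measures are denoted by $\delta_y\in\PP_1(\cY)$ and $\delta_p\in\PP_2(\cY)$.

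The \emph{mean distribution} $p_Q\in\PP_1(\cY)$ of $Q\in\PP_2(\cY)$ is defined by
\[
p_Q(A)=\E_{p\sim Q}[p(A)].
\]
In regression, $m(Q)=\E_{p\sim Q}[\E_{Y\sim p}[Y]]$ denotes the \emph{predicted mean}, whenever this is a well-defined real number. As in BHW, a loss is always assumed to be measurable in the outcome and to have an expectation in $[-\infty,\infty]$ under every $p\in\PP_1(\cY)$.

\section{Scoring Rules for First-order Losses}

A first-order loss $L_1$ on $\PP_1(\cY)\times\cY$ induces the scoring rule $S_1(\hat p,p)=\E_{Y\sim p}[L_1(\hat p,Y)]$. This rule is \emph{proper} if $S_1(p,p)\leq S_1(\hat p,p)$ for all $\hat p$ and $p$ \citep{gneiting}. We need one standard example.

\begin{example}
In classification, regard $p$ as a vector in $\R^K$. The Brier score is
\begin{equation}\label{eq:brier}
B(p,y)=\sum_{k=1}^K\big(p(y_k)-1_{\{y_k=y\}}\big)^2=1+\|p\|_2^2-2p(y).
\end{equation}
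Its scoring rule is proper, since $S_1(\hat p,p)-S_1(p,p)=\|\hat p-p\|_2^2$.
\end{example}

\section{Scoring Rules for Second-order Losses}\label{sec:second}

We adopt Definitions 4.1 and 4.2 of BHW, and call $\hat Q$ the \emph{prediction} and $Q$ the \emph{belief}.

\begin{definition}
A second-order loss $L_2:\PP_2(\cY)\times\cY\to[-\infty,\infty]$ induces the scoring rule
\[
S_2(\hat Q,Q)=\E_{p\sim Q}\big[\E_{Y\sim p}[L_2(\hat Q,Y)]\big].
\]
This rule is
\begin{itemize}
\item \emph{regular} if $S_2(Q,Q)\in\R$ and $S_2(\hat Q,Q)>-\infty$ for all $\hat Q,Q\in\PP_2(\cY)$;
\item \emph{proper} if $S_2(Q,Q)\leq S_2(\hat Q,Q)$ for all $\hat Q,Q\in\PP_2(\cY)$;
\item \emph{strictly proper} if this inequality is strict whenever $\hat Q\neq Q$.
\end{itemize}
\end{definition}

Drawing first $p\sim Q$ and then $Y\sim p$ gives an outcome with law $p_Q$. Hence
\begin{equation}\label{eq:mean}
S_2(\hat Q,Q)=\E_{Y\sim p_Q}[L_2(\hat Q,Y)].
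\end{equation}
In particular, a loss of the form
\begin{equation}\label{eq:lift}
L_2(Q,y)=L_1(p_Q,y)
\end{equation}
has $S_2(\hat Q,Q)=S_1(p_{\hat Q},p_Q)$, so that $S_2$ is proper whenever $S_1$ is. These are the unregularised ``inner'' losses of \citet{juergens}. Under mild conditions, there are no other proper rules.

\begin{theorem}\label{thm:char}
Let $L_2$ be real-valued and $S_2$ regular, and suppose that
\[
\lim_{t\downarrow0}L_2\big((1-t)Q+t\delta_{\delta_y},y\big)=L_2(Q,y)\qquad\text{for all $Q$ and $y$.}
\]
Then $S_2$ is proper iff \eqref{eq:lift} holds for a first-order loss $L_1$ whose scoring rule is proper.
\end{theorem}

The short proof is given in Appendix~\ref{app:proof}. The theorem explains the form of our main counterexamples, but none of the proofs below uses it.

\section{Non-existence of Proper Second-order Scoring Rules}

We begin with strict propriety, for which classification and regression can be treated together.

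\begin{theorem}\label{thm:strict}
No loss $L_2:\PP_2(\cY)\times\cY\to[-\infty,\infty]$ induces a strictly proper scoring rule.
\end{theorem}

\begin{proof}
Take outcomes $a\neq b$. The beliefs $Q=\delta_{(\delta_a+\delta_b)/2}$ and $Q'=(\delta_{\delta_a}+\delta_{\delta_b})/2$ are distinct and have the same mean distribution. By \eqref{eq:mean}, strict propriety would give
\[
S_2(Q,Q)<S_2(Q',Q)=S_2(Q',Q')<S_2(Q,Q')=S_2(Q,Q).\qedhere
\]
\end{proof}

The two theorems of BHW do not follow from this, since they claim to exclude even non-strict propriety. We turn to them next.

\subsection{Classification}

Theorem 5.1 of BHW is the following statement without the restrictions on $K$, and with the additional assumption in (i) that each $L_2(\cdot,y)$ is ``almost continuous''.

\begin{theorem}\label{thm:class}
The scoring rule induced by $L_2:\PP_2(\cY)\times\cY\to\R$ is not proper in either of the following cases:
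\begin{enumerate}[label=(\roman*)]
\item $K\geq3$, and for all $y\in\cY$ and $Q,Q'\in\PP_2(\cY)$,
\begin{equation}\label{eq:c1}
L_2(Q,y)<L_2(Q',y)\iff p_Q(y)>p_{Q'}(y).
\end{equation}
\item $K=2$, and there are $y\in\cY$ and $Q,Q'\in\PP_2(\cY)$ with
\begin{gather}
L_2(Q',y)<L_2(Q,y),\qquad p_{Q'}(y)<p_Q(y),\label{eq:c2}\\
\sum_{y_k\neq y}\big(L_2(Q',y_k)-L_2(Q',y)\big)\leq\sum_{y_k\neq y}\big(L_2(Q,y_k)-L_2(Q,y)\big).\label{eq:c3}
\end{gather}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Case (i).} By \eqref{eq:c1}, equal values of $p_Q(y_k)$ give equal losses at $y_k$, and larger values give smaller losses. Thus $L_2(Q,y_k)=f_k(p_Q(y_k))$ for strictly decreasing functions $f_k:[0,1]\to\R$.

Suppose that $S_2$ is proper. Let $h=1/(4n)$ for an integer $n\geq1$, and let $b$ be one of the $n$ numbers $\frac14,\frac14+h,\ldots,\frac12-h$. Compare the belief $\delta_p$ with the prediction $\delta_{\hat p}$, where
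\[
p=(2h,\;b,\;1-2h-b,\;0,\ldots,0),\qquad \hat p=(h,\;b+h,\;1-2h-b,\;0,\ldots,0).
\]
The losses differ only at $y_1$ and $y_2$, so propriety yields
\[
2h\big(f_1(h)-f_1(2h)\big)\geq b\big(f_2(b)-f_2(b+h)\big)\geq\tfrac14\big(f_2(b)-f_2(b+h)\big).
\]
Summing over the $n$ values of $b$ and using $2hn=\frac12$, we obtain
\[
f_1(h)-f_1(2h)\geq\varepsilon:=\tfrac12\big(f_2(\tfrac14)-f_2(\tfrac12)\big)>0.
\]
Adding this for $h=2^{-2},\ldots,2^{-N-1}$ gives $f_1(0)>f_1(2^{-N-1})\geq f_1(\frac12)+N\varepsilon$ for every $N$. This contradicts $f_1(0)\in\R$.

\emph{Case (ii).} Let $y'$ be the other class. By \eqref{eq:c3} and \eqref{eq:c2},
\[
L_2(Q',y')-L_2(Q,y')\leq L_2(Q',y)-L_2(Q,y)<0.
\]
So $Q'$ has a smaller loss than $Q$ at both outcomes, and $S_2(Q',Q)<S_2(Q,Q)$.
\end{proof}

Case (i) reflects a classical fact: with at least three classes, a proper loss that depends only on the probability of the observed class is logarithmic. This goes back to \citet{shuford}; for versions without differentiability, see \citet{fischer} and \citet{mccutcheon}. The device of moving mass between two classes while fixing the rest comes from that literature. Here we only need the loss to be unbounded, which spares us solving a functional equation.

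Both restrictions on $K$ are necessary, and one loss shows this.

\begin{proposition}\label{prop:class}
The loss $L_2(Q,y)=B(p_Q,y)$ is bounded and weakly continuous in $Q$, and its scoring rule is regular and proper. It satisfies \eqref{eq:c1} if $K=2$. If $K\geq3$, it satisfies \eqref{eq:c2} and \eqref{eq:c3} for suitable $y$, $Q$ and $Q'$.
\end{proposition}

\begin{proof}
The loss is a polynomial in the vector $p_Q$, which gives boundedness, continuity and regularity. It has the form \eqref{eq:lift}, which gives propriety. If $K=2$, then $L_2(Q,y)=2(1-p_Q(y))^2$ is strictly decreasing in $p_Q(y)\in[0,1]$, so \eqref{eq:c1} holds.

If $K\geq3$, take $y=y_1$, $Q=\delta_q$ and $Q'=\delta_r$, where
\[
q=(\tfrac13,\tfrac23,0,\ldots,0),\qquad r=(\tfrac14,\tfrac38,\tfrac38,0,\ldots,0).
\]
Then $B(r,y)=\frac{27}{32}<\frac89=B(q,y)$ and $r(y)<q(y)$, which is \eqref{eq:c2}. By \eqref{eq:brier}, every $p$ satisfies
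\[
\sum_{y_k\neq y}\big(B(p,y_k)-B(p,y)\big)=2\big(Kp(y)-1\big),
\]
so \eqref{eq:c3} follows from $r(y)<q(y)$.
\end{proof}

The example also locates the gaps in the original proof. In case (i), BHW pass to $\cY=\{0,1\}$, set $\widetilde Q=\delta_{\delta_0}$, and choose $Q$ such that
\[
0<p_Q(1)<\Big(1+\frac{L_2(\widetilde Q,1)-L_2(Q,1)}{L_2(Q,0)-L_2(\widetilde Q,0)}\Big)^{-1}.
\]
The upper bound itself depends on $Q$. For the loss above it equals $p_Q(1)/2$, so no such $Q$ exists. In case (ii), their argument needs the terms of \eqref{eq:c3} to be weighted by $p_Q(y_k)$. For $K\geq3$, the unweighted inequality does not imply the weighted one.

\subsection{Regression}

Theorem 5.2 of BHW is the following statement without the word ``regular'', and again with an additional continuity assumption in (i).\footnote{We impose (i) only where the predicted means exist. In (ii), we take ``almost all'' to refer to $\tilde p$, and read the symbol $\delta_p$ in the last integral of the original as $\delta_{\tilde p}$.}

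\begin{theorem}\label{thm:reg}
A regular scoring rule induced by $L_2:\PP_2(\R)\times\R\to\R$ is not proper in either of the following cases:
\begin{enumerate}[label=(\roman*)]
\item For all $y\in\R$ and all $Q,Q'\in\PP_2(\R)$ that have a predicted mean,
\begin{equation}\label{eq:r1}
L_2(Q,y)<L_2(Q',y)\iff|m(Q)-y|<|m(Q')-y|.
\end{equation}
\item There are $\tilde p\in\PP_1(\R)$ with mean $\mu$, $Q'\in\PP_2(\R)$ and an interval $I=(\mu-\eta,\mu+\eta)$, $\eta>0$, such that $L_2(Q',y)<L_2(\delta_{\tilde p},y)$ for $\tilde p$-almost all $y\in I$, and
\begin{equation}\label{eq:r2}
\int_{\R\setminus I}L_2(Q',y)\dd\tilde p(y)<\int_{\R\setminus I}L_2(\delta_{\tilde p},y)\dd\tilde p(y).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Case (i).} By \eqref{eq:r1}, all $Q$ with $m(Q)=0$ share one loss function $L_2(Q,\cdot)=\ell_0$, and all $Q$ with $m(Q)=1$ share one loss function $\ell_1$. Moreover, $c:=\ell_1(0)-\ell_0(0)>0$.

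Suppose that $S_2$ is proper, and let $t\geq1$. The belief concentrated at $(1-\frac1t)\delta_0+\frac1t\delta_t$ has predicted mean $1$. Comparing it with a prediction of mean $0$ gives $(t-1)\ell_1(0)+\ell_1(t)\leq(t-1)\ell_0(0)+\ell_0(t)$, that is,
\begin{equation}\label{eq:linear}
\ell_0(t)\geq c(t-1)+\ell_1(t).
\end{equation}
The belief concentrated at $\frac12\delta_t+\frac12\delta_{-t}$ has predicted mean $0$. Comparing it with an arbitrary prediction $Q$ gives
\begin{equation}\label{eq:growth}
L_2(Q,t)+L_2(Q,-t)\geq\ell_0(t)+\ell_0(-t)\geq c(t-1)+\ell_1(t)+\ell_0(-t).
\end{equation}
Now let $T\geq1$ be a real random variable with $\E[T]=\infty$, let $p$ be the equal mixture of the laws of $T$ and $-T$, and let $Q=\delta_p$. Put $t=T$ in \eqref{eq:growth} and take expectations. The left-hand side becomes $2S_2(Q,Q)$, which is finite by regularity. The right-hand side becomes $+\infty$, because $\E[\ell_1(T)]$ and $\E[\ell_0(-T)]$ are values of $S_2$ and hence exceed $-\infty$. This is a contradiction.

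\emph{Case (ii).} By regularity, $L_2(\delta_{\tilde p},\cdot)$ is $\tilde p$-integrable. Integrating the pointwise inequality over $I$ and adding \eqref{eq:r2} therefore gives $S_2(Q',\delta_{\tilde p})<S_2(\delta_{\tilde p},\delta_{\tilde p})$.
\end{proof}

Case (ii) is the argument of BHW, with the finiteness it needs made explicit. In case (i), their choice of a mixture weight is circular in the same way as in classification, and our argument is different. The linear growth in \eqref{eq:linear} is suggested by the description of losses that elicit a mean in \citet{savage}.

For a proper rule, regularity just says that $S_2(Q,Q)$ is always finite. BHW assume this tacitly in their Theorem 4.4, where $Q\mapsto S_2(Q,Q)$ is treated as real-valued. If their regression theorem is read under the same convention, Theorem~\ref{thm:reg} proves all of it. The convention cannot be dropped.

\begin{proposition}\label{prop:reg}
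Each of the conditions (i) and (ii) of Theorem~\ref{thm:reg} is satisfied by a non-negative real-valued loss whose scoring rule is proper.
\end{proposition}

\begin{proof}
\emph{Case (i).} Let $L_2(Q,y)=(m(Q)-y)^2$, with $m(Q)$ replaced by $0$ where it is undefined. This satisfies \eqref{eq:r1}. If $p_Q$ has a finite second moment, then $S_2(\hat Q,Q)=S_2(Q,Q)+(m(\hat Q)-m(Q))^2$ by \eqref{eq:mean}. Otherwise, $S_2(\hat Q,Q)=\infty$ for every $\hat Q$. Thus $S_2$ is proper.

\emph{Case (ii).} Let $\tilde p$ be the standard normal distribution, and let $L_2(Q,y)=g(y)+1_{\{Q=\delta_{\tilde p}\}}$, where $g(y)=1/|y|$ for $y\neq0$ and $g(0)=0$. Condition (ii) holds with $I=(-1,1)$ and any $Q'\neq\delta_{\tilde p}$, since $g$ is bounded outside $I$. Under the belief $\delta_{\tilde p}$, every prediction scores $\infty$. For any other belief $Q$, we have $L_2(Q,\cdot)\leq L_2(\hat Q,\cdot)$ for all $\hat Q$. Thus $S_2$ is proper.
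\end{proof}

The second example merely exploits infinite scores. The first is the familiar squared error of the mean \citep[Section~3.4]{waghmare}, which is finite and proper on the class of all $Q$ for which $p_Q$ has a finite second moment. Hence no proof of case (i) can stay within that class, and some heavy-tailed distribution is unavoidable.

BHW do not define ``almost continuous''. The squared error is continuous as a function of the predicted mean. Demanding weak continuity in $Q$ instead would make condition (i) void: the beliefs used for \eqref{eq:linear} converge weakly to $\delta_{\delta_0}$ as $t\to\infty$, while their loss at $0$ remains $\ell_1(0)>\ell_0(0)$.

\section{Conclusion}

The non-existence theorems of BHW need restrictions on the number of classes and a finiteness assumption in regression. With these corrections, which our counterexamples show to be necessary, each case follows in a few lines from the definition of propriety.

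Proper second-order scoring rules do exist, but they do not help to quantify epistemic uncertainty. The expected loss depends on a belief only through its mean distribution, so under a proper rule a learner with belief $Q$ loses nothing by predicting $\delta_{p_Q}$ and claiming complete certainty. Separating these two beliefs requires richer observations, such as several labels for the same instance \citep{frongillo,johnson,ahdritz}.

\begin{thebibliography}{99}

\bibitem[Ahdritz et~al.(2024)]{ahdritz}
Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., and Wieder, U. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.

\bibitem[Amini et~al.(2020)]{amini}
Amini, A., Schwarting, W., Soleimany, A., and Rus, D. Deep evidential regression. In \emph{NeurIPS}, 2020.

\bibitem[Bengs et~al.(2022)]{bengs22}
Bengs, V., H\"ullermeier, E., and Waegeman, W. Pitfalls of epistemic uncertainty quantification through loss minimisation. In \emph{NeurIPS}, 2022.

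\bibitem[Bengs et~al.(2023)]{bengs23}
Bengs, V., H\"ullermeier, E., and Waegeman, W. On second-order scoring rules for epistemic uncertainty quantification. arXiv:2301.12736. Also in \emph{ICML}, PMLR 202:2078--2091, 2023.

\bibitem[Fischer(1972)]{fischer}
Fischer, P. On the inequality $\sum p_if(p_i)\geq\sum p_if(q_i)$. \emph{Metrika}, 18:199--208, 1972.

\bibitem[Frongillo et~al.(2014)]{frongillo}
Frongillo, R.~M., Chen, Y., and Kash, I.~A. Elicitation for aggregation. arXiv:1410.0375, 2014.

\bibitem[Gneiting and Raftery(2007)]{gneiting}
Gneiting, T. and Raftery, A.~E. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102(477):359--378, 2007.

\bibitem[Johnson et~al.(2024)]{johnson}
Johnson, D.~D., Tarlow, D., Duvenaud, D., and Maddison, C.~J. Experts don't cheat: Learning what you don't know by predicting pairs. In \emph{ICML}, 2024. arXiv:2402.08733.

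\bibitem[J\"urgens et~al.(2024)]{juergens}
J\"urgens, M., Meinert, N., Bengs, V., H\"ullermeier, E., and Waegeman, W. Is epistemic uncertainty faithfully represented by evidential deep learning methods? In \emph{ICML}, 2024. arXiv:2402.09056.

\bibitem[McCutcheon(2019)]{mccutcheon}
McCutcheon, R. In favor of logarithmic scoring. \emph{Philosophy of Science}, 86(2):286--303, 2019.

\bibitem[Nau(1985)]{nau}
Nau, R.~F. Should scoring rules be `effective'? \emph{Management Science}, 31(5):527--535, 1985.

\bibitem[Savage(1971)]{savage}
Savage, L.~J. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66(336):783--801, 1971.

\bibitem[Sensoy et~al.(2018)]{sensoy}
Sensoy, M., Kaplan, L., and Kandemir, M. Evidential deep learning to quantify classification uncertainty. In \emph{NeurIPS}, 2018.

\bibitem[Shen et~al.(2024)]{shen}
Shen, M., Ryu, J.~J., Ghosh, S., Bu, Y., Sattigeri, P., Das, S., and Wornell, G.~W. Are uncertainty quantification capabilities of evidential deep learning a mirage? In \emph{NeurIPS}, 2024. arXiv:2402.06160.

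\bibitem[Shuford et~al.(1966)]{shuford}
Shuford, E.~H., Albert, A., and Massengill, H.~E. Admissible probability measurement procedures. \emph{Psychometrika}, 31(2):125--145, 1966.

\bibitem[Waghmare and Ziegel(2025)]{waghmare}
Waghmare, K. and Ziegel, J. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.

\end{thebibliography}

\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
$\cY$, $K$ & outcome space, number of classes\\
$\PP_1(\cY)$, $\PP_2(\cY)$ & sets of first- and second-order distributions\\
$\delta_y$, $\delta_p$ & Dirac measures at an outcome and at a first-order distribution\\
$p_Q$, $m(Q)$ & mean distribution and predicted mean of $Q$\\
$L_1$, $L_2$ & first- and second-order losses\\
$S_1$, $S_2$ & the induced scoring rules\\
$B$ & Brier score, see \eqref{eq:brier}\\
\bottomrule
\end{tabular}
\end{center}

\section{Missing Proof of Section~\ref{sec:second}}\label{app:proof}

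We use the mixing argument familiar from proofs of order sensitivity (\citealp{nau}; see also the appendix of BHW).

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Sufficiency was shown after \eqref{eq:lift}. Conversely, let $S_2$ be proper. Fix $y\in\cY$ and $Q,Q'$ with $p_Q=p_{Q'}$, and put $Q_t=(1-t)Q+t\delta_{\delta_y}$ for $0<t<1$. By \eqref{eq:mean},
\[
S_2(\hat Q,Q_t)=(1-t)S_2(\hat Q,Q')+tL_2(\hat Q,y)\qquad\text{for all }\hat Q.
\]
Propriety, first for the belief $Q'$ and then for the belief $Q_t$, gives
\[
(1-t)S_2(Q',Q')+tL_2(Q_t,y)\leq S_2(Q_t,Q_t)\leq S_2(Q',Q_t)=(1-t)S_2(Q',Q')+tL_2(Q',y).
\]
Since $S_2(Q',Q')$ is finite, $L_2(Q_t,y)\leq L_2(Q',y)$. Letting $t\downarrow0$ yields $L_2(Q,y)\leq L_2(Q',y)$, and exchanging $Q$ and $Q'$ yields equality. With $Q'=\delta_{p_Q}$, this is \eqref{eq:lift} for $L_1(p,y):=L_2(\delta_p,y)$. The corresponding rule is proper, because $S_1(\hat p,p)=S_2(\delta_{\hat p},\delta_p)$.
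\end{proof}

\end{document}
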